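\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Online Ranking with Constraints: A Volume Argument for Learned Dual Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shah, Soni and Chevalier rank items online under global delivery constraints by learning dual prices from a sample and then serving maximum-weight matchings. Their main theorem is false as printed. We give a short proof of a corrected version, with counterexamples that explain each correction. Ties must be rare, the sample targets are lowered by a small random amount, and hindsight prices recover the hindsight optimum in all but $T$ sessions, where $T$ is the number of constraints. Under these changes the price rule meets the original feasibility and reward bounds with their original constants. The proof weights each price vector by a volume, where earlier proofs count price vectors. The resulting condition on the commitments involves neither the number of sessions nor the number of items.
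\end{abstract}

\section{Introduction}
This paper concerns the guarantee stated by Shah, Soni and Chevalier \cite[Theorem 5.1]{SSC} for online constrained ranking. There are $n$ sessions, arriving in random order, and each calls for a ranking of $m$ documents. A ranking earns a reward and contributes to $T$ commitments, such as clicks promised to publishers. Their algorithm solves a linear program on the first $\epsilon n$ sessions and ranks the others using its dual prices. The theorem says that this meets the commitments, or nearly meets them at nearly optimal reward, according to how a safety factor is set.

The difficulty is that the prices depend on the sample, so a concentration bound for fixed prices does not apply to them. The usual remedy is to count the ways in which prices can behave and take a union bound. We avoid the count. If the targets of the sample program are slightly random, the chance of learning a given price vector is bounded by the volume of a polytope of delivery vectors. The interiors of these polytopes are disjoint, so their volumes add up to at most the volume of a box.

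We do not prove the literal statement of \cite{SSC}, because it is false. We amend it in three ways.
\begin{enumerate}[leftmargin=*]
\item The rewards are in general position, which arbitrarily small noise ensures.
\item The safety factor of each constraint is lowered by a random amount of at most $\epsilon/16$. Without this step the theorem fails even in general position.
\item Recovery of the hindsight optimum from its prices may fail in $T$ sessions.
\end{enumerate}
We also distinguish the price rule, summed over all sessions, from the rankings actually shown, which are arbitrary during learning. We give bounds for both. Proposition~\ref{prop:false} justifies each of these points and is not used in the proof of the theorem.

\textbf{Comparison to related work:} Learning prices once from a sample, and removing ties by noise, go back to Devanur and Hayes \cite{DH}. The closest earlier proof is that of Agrawal, Wang and Ye \cite{AWY} for packing programs, which \cite{SSC} adapts. We keep its general position assumption and its use of complementary slackness. Its union bound runs over the cells of a hyperplane arrangement. Applied to rankings, it needs commitments of order $T\epsilon^{-3}\log(n\,m!/\epsilon)$. Molinaro and Ravi \cite{MR} remove $n$ for packing programs by rounding the columns and constructing covers; their bound for one-time pricing has order $T^2\epsilon^{-3}\log(T/\epsilon)$. Teng and Wang \cite{TW} learn dual prices through a pseudo-dimension bound that depends on the number of actions. Algorithms that keep re-solving or re-pricing achieve better thresholds \cite{KRTV,GM}, but those results do not cover prices learned once.

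Randomizing the targets adds a random linear term to the dual objective. This device is known as objective perturbation in differential privacy \cite{CMS}. Areces, Duchi and Sommers \cite{ADS} combine it with a change of variables and the area formula to find stationary points in stochastic convex optimization. Our Lemma~\ref{lem:volume} is an elementary polyhedral argument in the same spirit, and its weights are a form of Alexandrov's Monge--Amp\`ere measure. Our last counterexample adapts the parametric shortest paths of Carstensen \cite{Car} and Mulmuley and Shah \cite{MS}; see also \cite{GR}.

The contributions are as follows.
\begin{itemize}[leftmargin=*]
\item \textbf{Simplicity:} The proof uses linear programming duality, Bernstein's inequality and additivity of volume. It needs no arrangement bound, cover or dimension bound, and no analysis of the Hungarian algorithm. All its probabilistic conclusions follow from one event.
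\item \textbf{Strength:} Commitments of size $3(T+1)\epsilon^{-3}\log(100/\epsilon)$ suffice for every $m$ and $n$. The hypothesis of \cite{SSC} implies this for a suitable absolute value of its unspecified constant.
\end{itemize}

\textbf{Notation:} We write $[m]=\{1,\dots,m\}$, and logarithms are natural. The set of $m\times m$ permutation matrices is $\mathcal P$, and its convex hull is $\mathcal B$. The entrywise inner product is $\ip{\cdot}{\cdot}$, and a prime denotes a transpose. Sessions carry fixed labels $k\in N=[n]$, unrelated to their order of arrival.

\section{Formulation}
Showing the ranking $P\in\mathcal P$ in session $k$ earns $\ip{C_k}{P}$ and delivers $\ip{A_{kt}}{P}$ units toward the commitment $b_t$, for each $t\in[T]$. For a set of sessions $U\subseteq N$ and targets $r\in\R^T$, let $\mathrm{LP}(U,r)$ be the program
\[
\underset{Q_k\in\mathcal B,\ k\in U}{\text{maximize}}\ \ \sum_{k\in U}\ip{C_k}{Q_k}
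\qquad\text{subject to}\qquad \sum_{k\in U}\ip{A_{kt}}{Q_k}\ge r_t\quad(t\in[T]).
\]
The hindsight optimum $\OPT$ is the value of $\mathrm{LP}(N,b)$.

Given prices $\lambda\in\R^T_{\ge0}$, the score matrix of session $k$ is $M_k(\lambda)=C_k+\sum_t\lambda_tA_{kt}$. A \emph{best response} is a maximizer of $\ip{M_k(\lambda)}{Q}$ over $Q\in\mathcal B$. The best responses are the convex combinations of the maximum-weight permutations. The \emph{price rule} $P_k(\lambda)$ is a fixed choice of one such permutation. We call the session \emph{tied} at $\lambda$ if there is more than one. The dual of $\mathrm{LP}(U,r)$ is
\begin{equation}\label{eq:dual}
\underset{\lambda\ge0}{\text{minimize}}\ \ F_U(\lambda)-\lambda'r,
\qquad F_U(\lambda):=\sum_{k\in U}\max_{P\in\mathcal P}\ip{M_k(\lambda)}{P}.
\end{equation}
Up to sign, this is the dual in \cite{SSC} with its row and column variables eliminated.

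\section{The Algorithm}
The parameters are a fraction $\epsilon$, with $\hat n=\epsilon n$ an integer, and a safety factor $\nu$.

\begin{algorithm}[ht]
\caption{Ranking with prices learned once}\label{alg}
\begin{algorithmic}[1]
\STATE Rank the first $\hat n$ sessions arbitrarily. Call this set of sessions $S$.
\STATE Draw $\xi_1,\dots,\xi_T$ independently and uniformly from $[0,\epsilon/16]$. Set $r_t=(\nu-\xi_t)\epsilon b_t$.
\STATE Compute optimal dual prices $\hat\lambda$ for $\mathrm{LP}(S,r)$.
\STATE In each later session $k$, show $P_k(\hat\lambda)$.
\end{algorithmic}
\end{algorithm}

Setting $\xi=0$ gives the algorithm of \cite{SSC}. The work is the same in both: one linear program, followed by one matching per session.

\section{Theoretical Guarantees}
The first four assumptions are those of \cite{SSC}. The fifth is the analogue of \cite[Assumption 3]{AWY}.
\begin{enumerate}[leftmargin=*]
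\item \textbf{Assumption 1:} The order of arrival is uniformly random.
\item \textbf{Assumption 2:} The programs $\mathrm{LP}(N,b)$ and $\mathrm{LP}(S,\nu\epsilon b)$ are strictly feasible. (We use only feasibility, which passes to $\mathrm{LP}(S,r)$.)
\item \textbf{Assumption 3:} The algorithm knows $n$.
\item \textbf{Assumption 4:} All $\ip{C_k}{P}$ and $\ip{A_{kt}}{P}$ with $P\in\mathcal P$ lie in $[0,1]$.
\item \textbf{Assumption 5:} At each $\lambda\ge0$, at most $T$ sessions are tied.
\end{enumerate}

\begin{theorem}\label{thm:main}
Let Assumptions 1--5 hold, let $\epsilon\in(0,\frac13)$, and suppose that
\begin{equation}\label{eq:ours}
B:=\min_t b_t\ \ge\ B_0:=\frac{3(T+1)}{\epsilon^3}\log\frac{100}{\epsilon}.
\end{equation}
Then Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item Its rankings are valid. If $(P_k^*)$ and $\lambda^*$ are primal and dual optimal for $\mathrm{LP}(N,b)$, then $P_k^*=P_k(\lambda^*)$ in all but at most $T$ sessions.
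\item If $\nu=1+4\epsilon$, then with probability greater than $1-\epsilon$,
\[
\sum_{k\in N\setminus S}\ip{A_{kt}}{P_k(\hat\lambda)}\ge b_t\qquad(t\in[T]).
\]
\item If $\nu=1-\epsilon$, then with probability greater than $1-\epsilon$,
\[
\sum_{k\in N}\ip{A_{kt}}{P_k(\hat\lambda)}\ge(1-2\epsilon)b_t\quad(t\in[T]),
\qquad \sum_{k\in N}\ip{C_k}{P_k(\hat\lambda)}\ge\OPT.
\]
On the same event, the sessions outside $S$ alone deliver at least $(1-3\epsilon)b_t$ for each $t$ and earn at least $(1-\epsilon)\OPT-\frac{\epsilon^2}{2}(\OPT+B_0)$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proofs}.

\medskip\noindent\textbf{Remarks}

\noindent(1) In place of \eqref{eq:ours}, the hypothesis of \cite{SSC} is
\begin{equation}\label{eq:theirs}
\epsilon^3B\ge\log(2C_0T/\epsilon)+(T+1)\log(m^2n),
\end{equation}
with an unspecified constant $C_0$. This implies \eqref{eq:ours} once $\log C_0\ge10^6$. Indeed, feasibility gives $n\ge B$, so \eqref{eq:theirs} gives $n\ge(100/\epsilon)^3$, and then its last term is at least $\epsilon^3B_0$. The large constant serves only to match the leading coefficient. For every $C_0\ge1$ and $n\ge100/\epsilon$, our threshold is at most three times theirs.

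\smallskip\noindent(2) The conclusions claimed in \cite{SSC} are Part 1 with no exceptional sessions, Part 2 with the sum taken over $N$, and the displayed bounds of Part 3 with $(1-\epsilon)\OPT$ in place of $\OPT$. Our Parts 2 and 3 imply those inequalities.

\smallskip\noindent(3) If the learning phase shows the greedy rankings $P_k(0)$, it earns at least what the price rule would earn there. On the event of Part 3, the whole run then earns at least $\OPT$. With arbitrary learning decisions it earns at least $(1-2\epsilon)\OPT$, provided that $\OPT\ge\epsilon B_0$.

\smallskip\noindent(4) The algorithm can enforce Assumption 5 on any instance. Replace each arriving $C_k$ by $(1-\eta)C_k+\eta Z_k$, where all entries of the $Z_k$ are independent and uniform on $[0,1/m]$. Fix $T+1$ sessions and two distinct permutations in each. If some $\lambda$ ties all these pairs, their reward differences lie in a fixed subspace of $\R^{T+1}$ of dimension at most $T$. The differences have a joint density, so this has probability zero, and there are finitely many choices. Assumption 4 and the delivery bounds are unaffected. The reward bounds lose at most $2\eta n$, with $\eta>0$ as small as we please.

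\medskip
The next statement records what goes wrong without the amendments.

\begin{proposition}\label{prop:false}
Fix any $C_0$. Each of the following occurs on instances satisfying \eqref{eq:theirs}, Assumptions 1--4 and, except in (b), Assumption 5.
\begin{enumerate}[label=(\alph*)]
\item No hindsight optimum consists of permutations.
\item The version of Part 3 in \cite{SSC} fails for every arrival order, with or without $\xi$.
\item If the identity is shown during learning and the sums count the rankings shown, then either bound in that version can fail with probability greater than $\epsilon$.
\item With $\xi=0$ and $\nu=1+4\epsilon$, a commitment is missed for every arrival order, whatever is shown during learning.
\end{enumerate}
\end{proposition}

\section{Conclusion}
A little randomness in the sample targets lets the volume of a box replace a count of price vectors. The argument uses nothing about permutations beyond their being finite in number, so it applies to any finite menus of actions with rewards and deliveries in $[0,1]$. We have not optimized the constants, and we leave open whether the factor $T\log(1/\epsilon)$ in \eqref{eq:ours} can be reduced.

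\section{Proofs}\label{sec:proofs}
\subsection{The Main Theorem}
We start with two standard facts. The first is complementary slackness, used as in \cite[Lemma 1]{AWY}.

\begin{lemma}\label{lem:cs}
Let $(Q_k)$ and $\lambda$ be primal and dual optimal for $\mathrm{LP}(U,r)$. Then each $Q_k$ is a best response to $\lambda$, and constraint $t$ is tight whenever $\lambda_t>0$. In particular, $Q_k=P_k(\lambda)$ unless session $k$ is tied.
\end{lemma}
\begin{proof}
The duality gap is zero, and it is the sum of the nonnegative terms
\[
\ip{M_k(\lambda)}{P_k(\lambda)-Q_k}\quad(k\in U),\qquad
\lambda_t\Big(\sum_{k\in U}\ip{A_{kt}}{Q_k}-r_t\Big)\quad(t\in[T]).\qedhere
\]
\end{proof}

The second is Bernstein's inequality, which holds for sampling without replacement by \cite[Theorem 4]{Hoe}; see also \cite{BM}.

\begin{lemma}\label{lem:bern}
Let $a_1,\dots,a_n\in[0,1]$, let $S$ be a uniformly random subset of $N$ of size $\epsilon n$, and let $\mu=\epsilon\sum_{k\in N}a_k$. For $\delta>0$,
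\[
\Q\Big(\Big|\sum_{k\in S}a_k-\mu\Big|>\delta\Big)\le2\exp\Big(-\frac{\delta^2}{2\mu+2\delta/3}\Big).
\]
\end{lemma}

Let $\nu\in\{1-\epsilon,1+4\epsilon\}$ and write $A_{k0}=C_k$. For $0\le t\le T$, define the total of the price rule and its sample estimate by
\[
y_t(\lambda)=\sum_{k\in N}\ip{A_{kt}}{P_k(\lambda)},\qquad
x_t(\lambda)=\frac1\epsilon\sum_{k\in S}\ip{A_{kt}}{P_k(\lambda)}.
\]
Condition \eqref{eq:ours} gives $T\le\epsilon^2B/50$. By Lemma~\ref{lem:cs} and Assumption 5, $\epsilon x_t(\hat\lambda)$ is within $T$ of the delivery of an optimal solution of $\mathrm{LP}(S,r)$. Since $\frac1{16}+\frac1{50}<0.1$, for every $t\in[T]$ we have
\begin{equation}\label{eq:sample}
x_t(\hat\lambda)\ge(\nu-0.1\epsilon)b_t,\qquad\text{and}\qquad
x_t(\hat\lambda)\le(\nu+0.1\epsilon)b_t\ \text{ if }\hat\lambda_t>0.
\end{equation}
Our task is to transfer these bounds from $x_t$ to $y_t$.

Almost surely $\hat\lambda$ lies in a fixed finite set $\Lambda$. Indeed, for each $S$, problem \eqref{eq:dual} minimizes $v-\lambda'r$ over $\{(\lambda,v):\lambda\ge0,\ v\ge F_S(\lambda)\}$. This polyhedron contains no line and does not depend on $r$. Since $r$ has a density, the objective is almost surely constant on no edge, so the minimizer is a vertex. For integers $j\ge1$ put
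\[
\Lambda_j=\{\lambda\in\Lambda:\ |y_t(\lambda)-\nu b_t|\le2.45\,j\epsilon b_t\text{ whenever }\lambda_t>0\}.
\]
The following lemma replaces the counting of prices.

\begin{lemma}\label{lem:volume}
There are weights $w(\lambda)$, not depending on $S$, such that for all $S$, all $\lambda\in\Lambda$ and all $j\ge1$,
\[
\Q(\hat\lambda=\lambda\mid S)\le w(\lambda),\qquad
\sum_{\lambda\in\Lambda_j}w(\lambda)\le(81/\epsilon)^{jT}.
\]
\end{lemma}
\begin{proof}
Let $J=\{t:\lambda_t>0\}$ be the support of $\lambda$. Define a polytope in $\R^J$ by
\[
K(\lambda)=\Big\{\Big(\sum_{k\in N}\ip{A_{kt}}{Q_k}\Big)_{t\in J}:\ \text{each $Q_k$ is a best response to $\lambda$}\Big\},
\]
and set $w(\lambda)=\operatorname{vol}K(\lambda)\big/\prod_{t\in J}(\epsilon^2b_t/16)$, with $w(0)=1$.

Fix $S$ and suppose that $\hat\lambda=\lambda$. By Lemma~\ref{lem:cs}, some best responses on $S$ deliver exactly $r_t$ for every $t\in J$. Extending them by the price rule gives
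\[
\Big(r_t+\sum_{k\notin S}\ip{A_{kt}}{P_k(\lambda)}\Big)_{t\in J}\in K(\lambda).
\]
So $(r_t)_{t\in J}$ lies in a translate of $K(\lambda)$ determined by $S$ and $\lambda$. This vector is uniform on a box with sides $\epsilon^2b_t/16$, which proves the first bound.

Now let $\lambda\ne\tilde\lambda$ have the same support $J$, and let $v\in K(\lambda)\cap K(\tilde\lambda)$. Evaluating at $\tilde\lambda$ the best responses to $\lambda$ that deliver $v$ gives
\[
F_N(\tilde\lambda)\ge F_N(\lambda)+\sum_{t\in J}(\tilde\lambda_t-\lambda_t)v_t.
\]
By symmetry equality holds. Hence the two polytopes meet only within a hyperplane.

By Assumption 5, each $v\in K(\lambda)$ has $|v_t-y_t(\lambda)|\le T\le0.05\epsilon b_t$. So for $\lambda\in\Lambda_j$ with support $J$, the polytope $K(\lambda)$ lies in the box with center $(\nu b_t)_{t\in J}$ and sides $5j\epsilon b_t$. The weights of these prices therefore sum to at most $(80j/\epsilon)^{|J|}$. Summing over $J$ gives $(1+80j/\epsilon)^T\le(81/\epsilon)^{jT}$.
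\end{proof}

We now take a union bound with these weights, sorting the outcomes by the size of the error.

\begin{lemma}\label{lem:transfer}
With probability greater than $1-\epsilon$,
\begin{equation}\label{eq:good}
|x_t(\hat\lambda)-y_t(\hat\lambda)|\le0.45\epsilon\,\big(y_t(\hat\lambda)+B_0\big)\qquad(0\le t\le T).
\end{equation}
\end{lemma}
\begin{proof}
For fixed $\lambda$, let $E_j(\lambda)$ be the event that $|x_t-y_t|>0.45\epsilon(y_t+jB_0)$ for some $0\le t\le T$. It depends only on $S$. Apply Lemma~\ref{lem:bern} with $\mu=\epsilon y_t$ and $\delta=0.45\epsilon^2(y_t+R)$, where $R=jB_0$. Since $4y_tR\le(y_t+R)^2$ and $\epsilon<\frac13$, we have $2\mu+2\delta/3\le0.6\epsilon(y_t+R)^2/R$. As $0.45^2/0.6>\frac13$,
\begin{equation}\label{eq:tail}
\Q(E_j(\lambda))\le2(T+1)e^{-j\epsilon^3B_0/3}=2(T+1)(\epsilon/100)^{j(T+1)}.
\end{equation}

If \eqref{eq:good} fails, take the largest $j$ for which $E_j(\hat\lambda)$ occurs. Let $\hat\lambda_t>0$ and $D=|y_t(\hat\lambda)-\nu b_t|$. From \eqref{eq:sample}, the failure of $E_{j+1}(\hat\lambda)$ and $\nu\le\frac73$, we get
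\[
D\le0.1\epsilon b_t+0.45\epsilon\big(D+\tfrac73b_t+2jb_t\big)\le0.15D+2.05j\epsilon b_t.
\]
Thus $\hat\lambda\in\Lambda_j$. By Lemma~\ref{lem:volume} and \eqref{eq:tail}, the probability that \eqref{eq:good} fails is at most
\[
\sum_{j\ge1}\sum_{\lambda\in\Lambda_j}\Q(E_j(\lambda))\,w(\lambda)
\le2(T+1)\,0.81^T\sum_{j\ge1}(\epsilon/100)^j<\epsilon,
\]
where we used $(T+1)\,0.81^T\le\sum_{i\ge0}0.81^i<6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Part 1.} The price rule returns permutations by definition. The rest is Lemma~\ref{lem:cs} for $\mathrm{LP}(N,b)$, together with Assumption 5.

For the other two parts, assume \eqref{eq:good} and evaluate everything at $\hat\lambda$. The sessions outside $S$ contribute $z_t=y_t-\epsilon x_t$. From \eqref{eq:sample} and \eqref{eq:good},
\begin{align}
y_t&\ge\frac{\nu-0.55\epsilon}{1+0.45\epsilon}\,b_t&&(1\le t\le T),\label{eq:y}\\
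z_t&\ge(1-\epsilon)y_t-\tfrac{\epsilon^2}{2}(y_t+B_0)&&(0\le t\le T).\label{eq:z}
\end{align}
The right side of \eqref{eq:z} increases with $y_t$.

\smallskip\noindent\textbf{Part 2.} For $\nu=1+4\epsilon$, \eqref{eq:y} gives $y_t\ge(1+2.5\epsilon)b_t$. Then \eqref{eq:z} and $\epsilon<\frac13$ give
\[
z_t/b_t\ge1+\epsilon(1.5-3.5\epsilon-1.25\epsilon^2)\ge1.
\]

\noindent\textbf{Part 3.} For $\nu=1-\epsilon$, \eqref{eq:y} gives $y_t\ge(1-2\epsilon)b_t$, and then \eqref{eq:z} gives $z_t\ge(1-3\epsilon)b_t$. If $\hat\lambda_t>0$, then \eqref{eq:sample} and \eqref{eq:good} also give
\[
y_t\le(1-0.9\epsilon)b_t+0.45\epsilon(y_t+b_t),
\]
that is, $y_t\le b_t$. By weak duality,
\[
\OPT\le F_N(\hat\lambda)-\hat\lambda'b=y_0+\sum_{t=1}^T\hat\lambda_t(y_t-b_t)\le y_0.
\]
The last claim follows from \eqref{eq:z} with $t=0$.
\end{proof}

\noindent\textbf{Remark.} One can keep $\xi=0$ at the cost of a larger threshold, by counting as in \cite{AWY}. Suppose that the solver returns a vertex. Then $\hat\lambda$ is determined by $T$ equations, each either $\lambda_t=0$ or a tie between two permutations in one session. As $T\le n/2$, there are at most $(n\,m!^2)^T$ candidates. Redefine $B_0$ as $3(T+1)\epsilon^{-3}\log(100\,n\,m!^2/\epsilon)$. The inequality in \eqref{eq:tail} with $j=1$ and an ordinary union bound then give Lemma~\ref{lem:transfer}, and the theorem follows as above.

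\subsection{The Counterexamples}
\begin{proof}[Proof of Proposition~\ref{prop:false}]
In (a)--(c), take $m=2$, $T=1$ and $\nu=1-\epsilon$. In session $k$ the identity earns $c_k\in(0,1]$ and delivers $0$, while the swap earns $0$ and delivers $1$. Distinct $c_k$ give Assumption 5. Unless stated otherwise, $\epsilon=\frac1{10}$, $b=n/2$, and $n$ is a large multiple of $10$.

\smallskip\noindent\textbf{(a)} Take distinct $c_k$ and $b=(n+1)/2$. The unique optimum swaps the $n/2$ cheapest sessions and half of the next one.

\smallskip\noindent\textbf{(b)} Take all $c_k=1$. Then $\hat\lambda=1$, and all score matrices coincide. A deterministic matching routine returns the same permutation every time. The price rule delivers nothing or earns nothing, while $b=\OPT=n/2$.

\smallskip\noindent\textbf{(c)} For the reward, take distinct $c_k$ with sum at most $0.1$, and let the swap earn $1$ in two of the sessions. Then $\OPT\ge2$. With probability greater than $\epsilon$, one of the two falls in $S$ and the run earns at most $1.1$.

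For the delivery, take distinct $c_k$ and $n=\epsilon^{-4}$, with $1/\epsilon$ a large integer. Put $j=\lfloor(1-\epsilon)\epsilon b\rfloor+1$ and $\ell=\lfloor(1-2\epsilon)b\rfloor+j-1$. Since $j$ exceeds the sample target, $\hat\lambda$ is at most the $j$th smallest $c_k$ in $S$. So if $S$ contains at least $j$ of the $\ell$ cheapest sessions, the run delivers at most $\ell-j<(1-2\epsilon)b$. The number it contains is hypergeometric, with mean $j-O(\epsilon^{-1})$ and standard deviation of order $\epsilon^{-3/2}$. By the central limit theorem for this distribution, the probability of that event tends to $\frac12$ as $\epsilon\to0$.

\smallskip\noindent\textbf{(d)} We make one price encode the whole sample, so that each session can tell whether it was sampled. The first step is a version of the construction in \cite{Car,MS}.

\emph{Walks.} Fix an integer $q\ge4$. A walk of order $l$ is a sequence of integer heights with $2^l-1$ steps, each in $[q]$. A function of walks is \emph{additive} if it is a sum over the steps of terms depending only on the position of the step and its two heights. For $u\in[q]^l$, define the step sequence $W(u)$ by the concatenation $W(u,s)=W(u)\,s\,W(u)$, starting from the empty sequence. Let $\alpha(u)=\sum_iu_i(4q)^{-i}$, and let $I(u)$ be the closed interval of radius $(4q)^{-l}/3$ about $\alpha(u)$. Then $I(u,s)\subset I(u)$. We need two facts.

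(i) \emph{For $l\ge1$, every polynomial of degree at most two in $(h,u)$ agrees with an additive function on the walks with start $h$ and steps $W(u)$.}
This is clear for $l=1$. For $W(u,s)$, the first half supplies all such polynomials in $(h,u)$. The second half supplies those in $(h+\sigma+s,u)$, where $\sigma$, the sum of the steps of $W(u)$, is linear in $u$. The middle step supplies $s$ and $s^2$. Expanding $(h+\sigma+s)u_i$ and $(h+\sigma+s)^2$ yields the remaining monomials $su_i$ and $sh$.

(ii) \emph{For each order and each finite set of starts, there are additive $f,g$ with these properties. On $W(u)$, $f$ depends only on $u$, and $g$ is a linear form in $u$ with positive coefficients. For $\rho\in I(u)$, the walk $W(u)$ uniquely maximizes $f+\rho g$ from each start.}
At order $0$ take $f=g=0$. To raise the order, use the previous functions, for a suitably enlarged set of starts, on both halves. For $\rho\in I(u)$, the maximizers are then exactly the walks $W(u,s)$ with $s\in[q]$. Use (i) to add $-\tau\alpha(u,s)^2$ to $f$ and $2\tau\alpha(u,s)$ to $g$. For small $\tau>0$, compactness of the intervals gives
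\begin{equation}\label{eq:walk}
\text{for $\rho\in I(u)$, the maximizers are the $W(u,s)$ with $\alpha(u,s)$ nearest to $\rho$.}
\end{equation}
This completes the induction.

\emph{The instance.} Let $d=10^4$, $q=2^p$ and $n=dp$, with $p$ large. Take $T=2$, $\epsilon=\frac18$, $\nu=\frac32$ and $b_1=b_2=n/3$. Both sample targets equal $\hat n/2$. Encode $S$ as $u(S)\in[q]^d$ by letting the binary digits of the numbers $u_i-1$ list its indicator vector. Use walks of order $d+1$ from height $0$, with $f,g$ from (ii). There are constants $g_0,\gamma_k$ such that
\[
g(W(u(S),2))=g_0+\sum_{k\in S}\gamma_k\qquad\text{for all }S.
\]
Reading one binary digit from one step gives a function $\chi_k$ with values in $\{0,1\}$ such that $\chi_k(W(u(S),s))=1$ exactly when $k\in S$.

An action in session $k$ is a walk $\omega$ together with a bit $e$. Its reward and its two deliveries are, respectively,
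\[
f(\omega)-\zeta e\,(2-\chi_k(\omega)),\qquad e,\qquad
\tfrac12+\theta\big(g(\omega)-g_0-\hat n\gamma_k\big),
\]
where $\zeta,\theta>0$ are small. Write $u=u(S)$. If every session of $S$ uses $W(u,s)$, the second target is missed for $s=1$ and exceeded for $s=3$. Taking $s=3$ and $e=1$ shows that each sample program is strictly feasible. Splitting $N$ into eight samples shows the same for the hindsight program.

Put $\rho=\theta\lambda_2$. For fixed $e$, the term containing $\zeta$ varies by at most $\zeta$ between walks. So for small $\zeta$ and every $\lambda_1$, \eqref{eq:walk} has two consequences. Optimal actions use walks of the form $W(u,\cdot)$ when $\rho\in I(u)$, and they use $W(u,s)$ when $\rho=\alpha(u,s)$. The convex objective \eqref{eq:dual} therefore has negative slope in $\lambda_2$ at $\rho=\alpha(u,1)$ and positive slope at $\rho=\alpha(u,3)$. Hence $\theta\hat\lambda_2\in I(u)$.

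At these prices, choosing $e=1$ costs $\zeta$ in the sessions of $S$ and $2\zeta$ elsewhere. If $\hat\lambda_1\ge1.5\zeta$, every session of $S$ would choose $e=1$, contrary to complementary slackness. So $\hat\lambda_1<1.5\zeta$, and no session outside $S$ chooses $e=1$. The first commitment receives at most $n/8<b_1$. For small $\zeta$, this reasoning survives changes of up to $\zeta/10$ in the reward of each action.

\emph{Rankings.} The actions are the source--sink paths of an acyclic graph with $O(q)$ vertices, made of one copy of the position--height graph for each value of $e$. Rewards and deliveries are sums of edge weights, and the delivery $e$ is carried by a single edge. Merge the source and sink, and add a loop of weight zero at every other vertex. The permutations supported on this graph, which has $m=O(q)$ vertices, correspond exactly to the actions.

Represent the constant $\frac12$ by adding $1/(2m)$ to every entry of $A_{k2}$. For small $\theta$, every permutation then has deliveries in $[0,1]$. Give the non-edges a very negative reward. The extra permutations can only increase \eqref{eq:dual}, and they are never optimal on the bounded set of prices found above. They therefore change neither the optimal prices nor the decisions. A common affine rescaling of the rewards gives Assumption 4, and the small noise of Remark (4) gives Assumption 5.

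Finally, $\epsilon^3B=n/1536>6p$, while the right side of \eqref{eq:theirs} is at most $6p\log2+O(\log p)$. So \eqref{eq:theirs} holds for large $p$.
\end{proof}

\end{document}
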